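# Geometric Invariance Under Feature Learning: A Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The *geometric invariance hypothesis* (GIH) of Movahedi, Orvieto and Moosavi-Dezfooli asserts that training changes the input-space geometry of a network only in directions to which the architecture is already sensitive at initialization. We prove it for deep convolutional and pre-activation residual networks in the feature-learning regime. Let $G$ be the second moment of the input gradient at initialization, and let $G_t$ be the same matrix after $t$ steps of SGD in the infinite-width maximal update limit. For GELU networks we show
$$G_t\preceq C\,G^{\alpha},$$
where $C$ and $\alpha>0$ do not depend on the image size, the pooling windows, the training data or the bounded probing distribution. The fractional power is necessary: two steps of size $\eta$ can force $\alpha\le 60/\eta$. A qualitative version holds for ReLU networks of every width and under every optimizer, as long as the spectral norms stay bounded. The main step shows that the trained function is uniformly $\varepsilon$-close to a function of norm $\mathrm{poly}(1/\varepsilon)$ in the kernel space of its own untrained architecture.

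## 1 Introduction

An architecture can solve a task along some input directions and fail on the same task along others. Movahedi et al. (2025) give a simple instance: whether a ResNet learns to separate two concentric circles depends on the plane that contains them. They explain this through the *average geometry*, the second moment of the input gradient. Their Conjecture 2, the GIH, says that directions outside the top eigenspace of the initial average geometry remain invariant throughout training. If so, a matrix computed without any data certifies what the architecture will fail to learn.

Their theorems on geometry evolution concern the derivative at time zero in networks with one hidden layer. Beyond that, the evidence is experimental. There is also a reason for doubt. When a network learns features, every hidden representation moves by a constant amount, so the initial geometry describes features that the trained network no longer has. This raises the question:

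> *Can feature learning make a deep network sensitive to a direction that its architecture barely sees at initialization?*

We show that within a bounded training budget it cannot, however large the images or the batches are. We also show that the budget matters. A direction of initial sensitivity at most $\lambda$ can become fully active after two steps of size $O(\log(1/\lambda))$.

**Related Works.** Ortiz-Jiménez et al. (2020) discovered that the initial gradient covariance ranks directions by learnability, and Ortiz-Jiménez et al. (2021) connected this ranking to the tangent kernel. Floros et al. (2026) carry the idea to diffusion models, with a theorem for linear models. Abbe et al. (2022) prove a related necessity of *initial alignment* for fully connected networks on Boolean inputs. They test convolutional networks experimentally.

Embedding networks in a kernel space through polynomials is an idea of Shalev-Shwartz et al. (2011) and Zhang et al. (2016), and Bietti & Mairal (2019) do so for convolutional networks. These works design the kernel, or the activation, for that purpose. Daniely et al. (2016) study the kernel of a random network. Here the kernel must be that of the architecture itself, and the SGD-trained weights have unbounded row $\ell_1$ norms.

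Our tree features are versions of the tree homomorphism densities that Böker et al. (2023) use to characterize message-passing networks. Their equivalences are qualitative, and their findings on untrained networks are empirical. We describe SGD through Tensor Programs (Yang, 2020; Yang & Hu, 2021).

**Contributions.**

- We prove that trained deep networks are approximated by their own initial kernel at a polynomial rate, uniformly in the input dimension (Theorem 3.1).
- We deduce the GIH as a matrix inequality (Theorem 4.1), together with a converse and a version for ReLU networks of finite width.
- We show that the linear bound $G_t\preceq CG$ is false, and that the exponent must degrade with the step size (Theorem 4.5).
- We obtain lower bounds on the test loss that hold for any amount of data (Corollary 5.1).

The scope of the results is discussed in App. A.6.

## 2 The Geometry of a Wide Network

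### 2.1 Notations

**Architectures.** An architecture has finite sets of positions $J_0,\dots,J_L$, with $|J_0|=D$. It has at most $q$ trainable channel-mixing matrices $W_e$, which we call *taps*. Tap $e$ reads layer $\bar e<L$ and feeds each later layer $\ell$ through a fixed spatial matrix $A_{\ell e}\in\mathbb R^{J_\ell\times J_{\bar e}}$, possibly zero. With $n$ channels and $\phi^0_j=x_j$, the network is
$$
h^\ell_j=b^\ell+\sum_{e:\,\bar e<\ell}\sum_i A_{\ell e}(j,i)\,W_e\phi^{\bar e}_i,\qquad
\phi^\ell_j=\sigma(h^\ell_j),\qquad
f(x)=\frac1n\sum_j p_j\,a^\top\phi^L_j. \tag{1}
$$
Here $p$ is a fixed pooling vector. The biases $b^\ell$, the readout $a$ and the input taps ($\bar e=0$) lie in $\mathbb R^n$. The other taps are $n\times n$ matrices. We assume
$$\sum_i|A_{\ell e}(j,i)|\le q,\qquad \|p\|_1\le q, \tag{2}$$
$$\frac1{|J_\ell|}\sum_j|A_{\ell e}(j,i)|\le \frac q{|J_{\bar e}|},\qquad |p_j|\le \frac q{|J_L|}. \tag{3}$$

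A hidden $3\times3$ convolution consists of nine taps whose spatial matrices are shifts. Bounded strides, zero or circular padding, and average pooling over windows of any size are absorbed into the $A_{\ell e}$. In a pre-activation ResNet, a tap feeds several later layers. In all these examples $q$ is independent of the resolution.

**Activations.** We use two conditions.

- **(A1)** $\sigma$ is Lipschitz. Its second derivative is a measure $\mu$ with $\int e^{cy^2}d|\mu|<\infty$, and $\hat\mu(\omega)=\int e^{-\mathrm i\omega y}\mu(dy)$ satisfies $|\hat\mu(\omega)|\ge e^{-C\omega^2}$ for $\omega\ge1$.
- **(A2)** $\sup_{\mathbb R}|\sigma^{(r)}|\le C^r\sqrt{r!}$ for all $r\ge1$.

ReLU satisfies (A1). GELU, which Movahedi et al. use to estimate the geometry, satisfies both conditions. Indeed, for GELU $\sigma''=\varphi-\varphi''$, where $\varphi$ is the standard normal density, so $\hat\mu(\omega)=(1+\omega^2)e^{-\omega^2/2}$. We assume both conditions except in Theorem 4.4.

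**Training.** Vector parameters start with independent $\mathcal N(0,1)$ entries, and matrices with independent $\mathcal N(0,1/n)$ entries. Each SGD step uses a batch of any finite size, chosen independently of the initialization. Inputs lie in $\mathcal X=[-2,2]^D$ and labels in $[-1,1]$. The loss is $\frac12(f-y)^2$ or logistic, averaged over the batch.

Step sizes lie in $[0,\eta]$ and may vary across steps and parameter blocks. They are multiplied by $n$ for vector parameters. This is the maximal update parametrization (Yang & Hu, 2021), under which the hidden layers learn features as $n\to\infty$.

We treat two settings.

- **(S)** $f=f_t$ is the limit as $n\to\infty$ of the network after $t$ steps of SGD.
- **(F)** $f$ has any finite width and was trained in any way. All rows of all taps have $\ell_1$ norm at most $R$, $\|b^\ell\|_\infty\le R$, and $\|a\|_1\le Rn$.

Setting (S) does not reduce to (F), because Gaussian rows have $\ell_1$ norm of order $\sqrt n$.

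Throughout, the positive constants $C,c,\alpha$ depend **only** on $L,q,\sigma$, and on $(\eta,t)$ in (S) or $R$ in (F).

### 2.2 Definitions

The wide limit at initialization has a concrete description. Let $\Omega$ be generated by countably many independent standard Gaussians, with closed linear span $\mathcal H$. Choose unit vectors $a,b^\ell,w_e\in\mathcal H$ and linear isometries $\hat W_e,\check W_e:L^2(\Omega)\to\mathcal H$, with all these vectors and ranges mutually orthogonal. For input taps put $\hat W_ec=cw_e$. The maps $\check W_e$ are needed only for backpropagation.

Running (1) with $\hat W_e$ in place of $W_e$ gives random variables $h^\ell_j(x)$ and $\phi_j^\ell(x)$. Set
$$\Phi(x)=\sum_jp_j\phi^L_j(x)\in L^2(\Omega).$$
Then $K(x,x')=\mathbb E[\Phi(x)\Phi(x')]$ is the usual Gaussian process kernel of the architecture.

> **Definition 2.1.** The *initial average geometry* and the *geometry of a network* $f$ are
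> $$G(x)=D\,\mathbb E[\nabla\Phi(x)\nabla\Phi(x)^\top],\qquad G_f(x)=D\,\mathbb E[\nabla f(x)\nabla f(x)^\top].$$
> The second expectation is over any randomness of training. In (S) we write $G_t=G_{f_t}$. For a probing distribution $\mathcal P$ on $[-1,1]^D$, the averages over $x\sim\mathcal P$ are $G_{\mathcal P}$ and $G_{f,\mathcal P}$.

These are the matrices of Movahedi et al. up to scalars. The factor $D$ is the scale of an image whose pixels have order one. The matrix $G$ is the wide limit of the initial geometry under the standard readout scale $1/\sqrt n$, and $G_t$ is the wide limit of the trained geometry. Both limits are justified in Lemma A.2.

## 3 The Functions Reached During Training

The function $x\mapsto\mathbb E[\zeta\Phi(x)]$ has norm at most $\|\zeta\|_2$ in the reproducing kernel Hilbert space of $K$. It is what one obtains by changing only the readout of the untrained network. Training all the layers achieves only polynomially more.

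> **Theorem 3.1.** In settings (S) and (F), for every $\varepsilon\in(0,\frac12)$ there is $\zeta\in L^2(\Omega)$ with
> $$\|\zeta\|_2\le\varepsilon^{-C},\qquad \sup_{x\in\mathcal X}\big|f(x)-\mathbb E[\zeta\Phi(x)]\big|\le\varepsilon.$$

The proof, in App. A.1 and A.2, passes through *tree features*. These are built from the input by alternating spatial matrices with entrywise products, and they involve neither the weights nor the activation.

First, we multiply all spatial matrices by a complex number $z$. The trained network is holomorphic in a neighborhood of $[-1,1]$ whose size does not depend on $D$. Its $k$-th Taylor coefficient is a combination of trees with $k$ edges. Trees with $O(\log(1/\varepsilon))$ edges therefore approximate it.

Second, we show that the random network reproduces every tree with at most $k$ edges to accuracy $e^{-k}$, using a readout of norm $e^{O(k)}$.

## 4 The Geometric Invariance Theorem

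### 4.1 The initial geometry controls the trained geometry

> **Theorem 4.1 (GIH).** In settings (S) and (F), there are $C$ and $\alpha\in(0,1)$ such that, for every probing distribution $\mathcal P$ on $[-1,1]^D$,
> $$G_{f,\mathcal P}\preceq C\,(G_{\mathcal P})^{\alpha}.$$
> Moreover, $G_{\mathcal P}$ and $G_{f,\mathcal P}$ have trace at most $C$.

The proof is in App. A.3. The theorem gives the conjectured inclusion of eigenspaces, with an error bound.

**Corollary 4.2.** Let $E_\lambda$ be spanned by the eigenvectors of $G_{\mathcal P}$ with eigenvalue above $\lambda$. Then $\dim E_\lambda\le C/\lambda$. Let $H$ be $G_{t,\mathcal P}$ or the change $G_{t+1,\mathcal P}-G_{t,\mathcal P}$. Every unit eigenvector of $H$ with eigenvalue $\lambda'\neq0$ lies within distance $C\lambda^{\alpha/2}/|\lambda'|$ of $E_\lambda$.

**Proof.** The trace bound gives the dimension. Let $P$ project onto $E_\lambda^\perp$. Then $\|PG_{t,\mathcal P}\|\le\|PG_{t,\mathcal P}^{1/2}\|\,\|G_{t,\mathcal P}^{1/2}\|\le C\lambda^{\alpha/2}$, and likewise at time $t+1$. Apply $PH$ to the eigenvector. ∎

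Thus one subspace of bounded dimension, computed before training, works for all datasets. Conversely, a direction that is visible at initialization is activated by some dataset.

**Proposition 4.3.** Let $x\in[-1,1]^D$, $\|u\|_\infty\le D^{-1/2}$ and $\lambda=u^\top G(x)u$. Some SGD step of size one on two examples gives $u^\top G_1(x)u\ge c\lambda^3$.

The proof is also in App. A.3.

### 4.2 ReLU networks and arbitrary optimizers

If we give up the rate, it is enough to bound spectral norms. This is the scale of the Gaussian initialization.

**Theorem 4.4.** Assume only (A1). For all $R,\varepsilon>0$ there is $M=M(L,q,\sigma,R,\varepsilon)$ with the following property. Let $f$ be a network (1) of any width whose matrices have spectral norm at most $R$ and whose vector parameters have Euclidean norm at most $R\sqrt n$. Whenever $x,x+v\in[-1,1]^D$,
$$\int_0^1\Big|\frac{d}{ds}f(x+sv)\Big|^2ds\le\varepsilon+M\int_0^1\Big\|\frac d{ds}\Phi(x+sv)\Big\|_2^2\,ds.$$

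For $u=v/\sqrt D$ and $\mathcal P$ uniform on the segment, this reads $u^\top G_{f,\mathcal P}u\le\varepsilon+Mu^\top G_{\mathcal P}u$. The proof is in App. A.4.

### 4.3 How long the invariance lasts

One might expect the hypothesis to hold with $\alpha=1$. This fails already for one hidden layer.

> **Theorem 4.5.** Consider a $1\times1$ convolution followed by GELU and global average pooling, so that $L=q=1$. There are absolute constants $c,k_0>0$ such that the following holds for $k\ge k_0$ and $20\le\eta\le k$. For some $D$, some $x\in[-1,1]^D$, some $u$ with $\|u\|_2\le1$, and some two SGD steps of size at most $\eta$,
> $$u^\top G(x)u\le e^{-k/3},\qquad u^\top G_2(x)u\ge c\,e^{-20k/\eta}.$$

The proof is in App. A.5. Hölder's inequality gives $u^\top G^\alpha u\le(u^\top Gu)^\alpha$. Letting $k\to\infty$ therefore shows that any exponent valid in Theorem 4.1 for $t=2$ satisfies $\alpha\le60/\eta$. Taking $\eta=k$ shows that a sensitivity of at most $\lambda=e^{-k/3}$ can reach a constant with step size $3\log(1/\lambda)$. A restriction on the training budget is therefore necessary.

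## 5 What the Initial Geometry Says About Generalization

**Corollary 5.1.** Let $(x,y)$ have any distribution on $[-1,1]^D\times\{\pm1\}$, and let $f$ be as in (S) or (F).

1. Let $u$ be a unit vector such that $x^\perp=x-uu^\top x$ lies in $[-1,1]^D$ almost surely. Let $\mathcal P$ be the law of a uniform point of the segment $[x^\perp,x]$. Then
$$\mathbb E|f(x)-f(x^\perp)|^2\le C(u^\top G_{\mathcal P}u)^\alpha.$$
2. Let $\mathcal A=\mathbb E[yy'K(x,x')]$, for two independent examples, be the initial alignment of the task. Then $|\mathbb E[yf(x)]|\le C\mathcal A^\alpha$, and hence $\mathbb E(f(x)-y)^2\ge1-2C\mathcal A^\alpha$.

**Proof.** For the first claim, integrate along the segment, use $(u^\top x)^2\le D$, and apply Theorem 4.1. For the second, Theorem 3.1 gives $|\mathbb E[yf]|\le\varepsilon+\varepsilon^{-C}\sqrt{\mathcal A}$. Optimize over $\varepsilon$, decreasing $\alpha$ if necessary. ∎

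The first claim describes the kind of failure seen on the circles. Under a Lipschitz loss, the network cannot do appreciably better than the best predictor that ignores an invariant direction.

The second claim is tight up to the exponent. One readout step of size one, with the squared loss and an i.i.d. batch, has expected correlation exactly $\mathcal A$. For fixed $\eta>0$ and $t\ge1$, inverse-polynomial correlation is therefore attainable if and only if the initial alignment is inverse-polynomial.

## 6 Conclusion and Future Work

The initial average geometry constrains a deep network even after its features have changed. The constraint is a power law that is uniform in the resolution and the data, and its exponent degrades with the training budget. The optimal exponent remains open. So do a polynomial rate for ReLU networks and the effect of normalization layers.

## A Appendix

### A.1 Lemmas

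This section and the next use condition (2) but not (3). For a random variable $Z$, we write $\|Z\|_m$ for the $L^m$ norm and $\|Z\|_{\psi_2}=\sup_{m\ge1}\|Z\|_m/\sqrt m$.

**Definition A.1.** An *analytic network* with constant $R$ consists of:

- complex Banach spaces $X,Y$, each with a closed real-linear subspace of *real* elements;
- real biases $b^\ell\in Y$, operators $W_e:X\to Y$ (from $\mathbb C$ for input taps) and a functional $a:X\to\mathbb C$, all of norm at most $R$;
- a holomorphic map $\Sigma$ from the open $1/R$-neighborhood of the real elements of $Y$ into $X$, with $\|\Sigma(y+v)\|\le R(1+\|y\|)$ for real $y$ and $\|v\|<1/R$.

All these maps preserve real elements. The network is evaluated by (1), with $\Sigma$ in place of $\sigma$, and its output is $\sum_jp_ja(\phi^L_j)$.

These data do not involve positions. The same analytic network can therefore be evaluated with different spatial matrices.

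**Lemma A.2.** In (S) and (F), $f$ is the output of an analytic network with constant $C$. The initial fields of Section 2.2 are the fields of an analytic network with $X=L^2(\Omega)$.

**Proof.** By (A2), $\sigma$ extends to an entire function. For (F), take $X=Y=\mathbb C^n$ with the maximum norm.

*Initialization.* Take $X=L^2$, and let $Y$ carry the norm $\psi_2$. Each $\hat W_e:X\to Y$ is bounded because its values are Gaussian. For real $Z$ and complex $V$ we have $\|V^r\|_2\le(2r)^{r/2}\|V\|^r_{\psi_2}$. Hence (A2) gives
$$\Big\|\frac{\sigma^{(r)}(Z)}{r!}V^r\Big\|_2+\Big\|\frac{\sigma^{(r+1)}(Z)}{r!}V^r\Big\|_2\le (C\|V\|_{\psi_2})^r\qquad(r\ge1). \tag{4}$$
So $V\mapsto\sigma(Z+V)$ and $V\mapsto\sigma'(Z+V)$ are holomorphic into $L^2$ on a ball of fixed radius. Their norms there are at most $C(1+\|Z\|_2)$ and $C$, respectively.

*The master theorem.* For (S) we use Theorem 2.10 of Yang (2020), in the version with scalars and $L^2$ convergence due to Golikov & Yang (2022).

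Consider a fixed finite program that starts from our Gaussian parameters. It may multiply a vector by an initial matrix or its transpose, average the coordinates of a vector, or apply a coordinatewise function to earlier vectors and scalars. These functions must be smooth, with polynomially bounded derivatives of every order.

The theorem states that every scalar converges, almost surely and in $L^2$, to the value given by the following rules. Vectors become random variables, coordinatewise functions act pointwise, and averages become expectations. A product $W_ev$ with an initial matrix becomes
$$\hat W_ev+\sum_\rho\mathbb E[\partial_\rho v]\,d_\rho. \tag{5}$$
Here $\rho$ ranges over the earlier products $W_e^\top d_\rho$. The symbol $\partial_\rho$ is the formal derivative with respect to the Gaussian $\check W_ed_\rho$, with the Gaussians of all other products held fixed. The rule for $W_e^\top$ is symmetric.

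*SGD as a program with bounded coefficients.* The size of the program grows with $D$ and the batches, so we normalize backpropagation. Put
$$\kappa^L_j=|p_j|+\frac1{|J_L|},\qquad
\kappa^\ell_i=\frac1{|J_\ell|}+\sum_{e:\,\bar e=\ell}\ \sum_{\ell'>\ell}\sum_j|A_{\ell'e}(j,i)|\,\kappa^{\ell'}_j.$$
By (2), $\sum_i\kappa_i^\ell\le C$. With entrywise products, the vectors $\beta^\ell_j=n\nabla_{h^\ell_j}f/\kappa^\ell_j$ satisfy
$$\beta^L_j=\frac{p_j}{\kappa^L_j}\sigma'(h^L_j)a,\qquad
d_{e,i}=\sum_{\ell',j}\frac{A_{\ell'e}(j,i)\kappa^{\ell'}_j}{\kappa^{\bar e}_i}\beta^{\ell'}_j,\qquad
\beta^\ell_i=\sigma'(h^\ell_i)\sum_{\bar e=\ell}W_e^\top d_{e,i}.$$
The gradients are
$$\nabla_{W_e}f=\frac1n\sum_i\kappa_i^{\bar e}d_{e,i}(\phi_i^{\bar e})^\top,\qquad
n\nabla_{b^\ell}f=\sum_j\kappa^\ell_j\beta^\ell_j,\qquad n\nabla_af=\sum_jp_j\phi^L_j.$$
A trained matrix thus equals its initial value plus $\frac1n\sum_\rho c_\rho d_\rho\phi_\rho^\top$, where $\rho$ runs over steps, examples and positions. As long as the earlier outputs are bounded, $\sum_\rho|c_\rho|\le C$.

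Training therefore consists of $O(tL)$ rounds. Each round creates arbitrarily many vectors from those of earlier rounds, using one of three operations:

1. a linear combination;
2. a map $\sigma(h)$ or $\sigma'(h)g$;
3. a product with an initial matrix or its transpose.

If the variables of earlier rounds have bounded $L^2$ norms, then their inner products and the loss derivatives are bounded. The limiting coefficients in operation 1 then have bounded $\ell_1$ norm.

Let $N_m(v)=\sum_\rho\|\partial_\rho v\|_m$, summed over the Gaussians of all products. We claim that every training variable satisfies
$$\|v\|_{\psi_2}\le C,\qquad N_m(v)\le C_m\quad\text{for all finite }m\ge1. \tag{6}$$
We induct on the rounds. Operation 1 preserves (6) by the triangle inequality. For operation 2, we have $|\sigma(h)|\le C(1+|h|)$ and $|\sigma'(h)g|\le C|g|$, as well as
$$N_m(\sigma(h))\le CN_m(h),\qquad N_m(\sigma'(h)g)\le CN_{2m}(h)\|g\|_{2m}+CN_m(g).$$
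For operation 3, expression (5) is a Gaussian of bounded variance with $N_m=1$, plus a combination of earlier variables whose coefficients have $\ell_1$ norm at most $N_1(v)$. This proves (6).

*The trained network on a new input.* Represent a variable by the tuple $\mathbf Z=(Z,(Z_\rho)_\rho)$, consisting of its value and its derivatives with respect to the backward Gaussians of training. Let $X$ and $Y$ be the spaces of all tuples of complex random variables of this shape, with norms
$$\|\mathbf Z\|_X=\|Z\|_2+\sum_\rho\|Z_\rho\|_1,\qquad \|\mathbf Z\|_Y=\|Z\|_{\psi_2}+\sum_\rho\|Z_\rho\|_2.$$
By (5) and the chain rule, a trained tap and the activation act as
$$\mathbf Z\mapsto(\hat W_eZ,0)+\sum_{\rho\text{ of tap }e}\big(\mathbb EZ_\rho+c_\rho\mathbb E[\phi_\rho Z]\big)\mathbf d_\rho,\qquad
\Sigma(\mathbf Z)=\big(\sigma(Z),(\sigma'(Z)Z_\rho)_\rho\big).$$
By (6), the first map has norm at most $C$ from $X$ to $Y$. The same bound holds for the trained biases, the input taps, and the readout $\mathbf Z\mapsto\mathbb E[a_tZ]$. The map $\Sigma$ satisfies Definition A.1 by (4) and Cauchy–Schwarz. So $f_t$ is the output of an analytic network.

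Finally, apply the master theorem to the forward-mode computation of an input derivative. Its rules are the derivatives of the two maps just displayed. Hence the finite-width gradients converge to $\nabla f_t$ in $L^2$. At initialization, the same argument gives $n\,\mathbb E(\partial_vf)^2=\frac1n\mathbb E\|\sum_jp_j\partial_v\phi^L_j\|^2\to\|\partial_v\Phi\|_2^2$. ∎

**Trees.** There is one tree $\bullet$ of level $0$. Its size is $0$ and its feature is $T_\bullet(x)=x$. A tree of level $\ell\ge1$ is a possibly empty ordered list $\tau=((e_1,\tau_1),\dots,(e_r,\tau_r))$, where $\bar e_i<\ell$ and $\tau_i$ has level $\bar e_i$. Its size and feature are
$$|\tau|=\sum_i(1+|\tau_i|),\qquad T_\tau(x)_j=\prod_i\big(A_{\ell e_i}T_{\tau_i}(x)\big)_j.$$
At a level $\ell\ge1$ there are at most $(4q)^k$ trees of size $k$, and their features are bounded by $(2q)^k$ on $\mathcal X$. Concatenating two lists multiplies their features and adds their sizes.

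A *tree polynomial of cost $N$* is a sum $\sum_{|\tau|\le N}c_\tau T_\tau$ over trees of one level, with $\sum\|c_\tau\|\le e^N$. All approximations below are uniform in $x\in\mathcal X$ and in the position $j$.

Fix $\delta\in(0,1)$, and let $U$ be the complex $\delta$-neighborhood of $[-1,1]$. A *tree series of norm at most $M$* is a family $F(z,x)_j$ that is holomorphic in $z\in U$, is bounded by $M$, and has at $z=0$ a Taylor series
$$\sum_\tau z^{|\tau|}T_\tau(x)_j\,c_\tau,\qquad \sum_\tau\delta^{|\tau|}\|c_\tau\|\le M.$$
The coefficients may lie in a Banach space, and they do not depend on $x$ or $j$. For series of the same level, these bounds add under sums and multiply under products.

**Lemma A.3.** In an analytic network, replace every $A_{\ell e}$ by $zA_{\ell e}$. There is $\delta=\delta(L,q,R)>0$ such that all $h_j^\ell$ and $\phi_j^\ell$ are holomorphic in $(z,x)$, and bounded by $C$, within maximum-norm distance $\delta$ of $[-1,1]\times\mathcal X$. They are tree series of level $\ell$ and norm at most $C$.

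**Proof.** At real points of $[-1,1]\times\mathcal X$, all fields are real and bounded by $C$, by (2) and induction on $\ell$. Cauchy's estimate makes $\Sigma$ $C$-Lipschitz on the balls of radius $1/(2R)$ around these values. A second induction shows that moving $(z,x)$ by $\delta$ moves each $h^\ell_j$ by at most $C\delta$. For small $\delta$ this is less than $1/(2R)$, which proves the first claim.

By Cauchy's estimate and polarization, $\Sigma(b^\ell+v)=\sum_rB^\ell_r[v,\dots,v]$ near $v=0$, where the $r$-linear maps satisfy $\|B_r^\ell\|\le C^{r+1}$. Substituting into (1) expands $\phi^\ell$ over trees, with
$$c_\bullet=1,\qquad c_\tau=B^\ell_r[W_{e_1}c_{\tau_1},\dots,W_{e_r}c_{\tau_r}].$$
Thus $\|c_\tau\|\le C^{|\tau|+1}$. By the count of trees, the weighted sum of coefficients is bounded after decreasing $\delta$. The claim for $h^\ell$ follows from (1). ∎

The next lemma is the classical resummation of a Taylor series by a change of variable, used in a similar way by Barvinok (2016).

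**Lemma A.4.** Let $k\ge1$, and let $F$ be a scalar tree series with real coefficients and norm $M\le e^{C_0k}$. Then $F(1,\cdot)$ is within $e^{-k}/3$ of a tree polynomial of cost $Ck$, where $C=C(C_0,\delta)$.

**Proof.** Let $\Psi$ map the unit disc conformally onto $U$, with $\Psi(0)=0$ and $\Psi'(0)>0$. Its coefficients are real, $|\Psi|\le2$, and $\Psi(r_0)=1$ for some $r_0\in(0,1)$.

Write $F(\Psi(w),x)_j=\sum_mF_m(x)_jw^m$. Since $|F_m|\le M$, the sum $\sum_{m\le N}F_mr_0^m$ is within $Mr_0^N/(1-r_0)$ of $F(1,\cdot)$. Moreover,
$$F_m=\sum_{|\tau|\le m}c_\tau T_\tau\,[w^m]\Psi^{|\tau|},\qquad \big|[w^m]\Psi^{|\tau|}\big|\le2^{|\tau|}.$$
The partial sum therefore uses trees of size at most $N$, with total coefficient mass at most $(N+1)(2/\delta)^NM$. Take $N$ to be a large multiple of $k$. ∎

We now turn to the reverse direction, from the random network to the trees.

**Lemma A.5.** Let $\phi^\ell$ be the initial fields of Section 2.2. For every $k\ge1$ and every tree $\tau$ of level $\ell$ with $|\tau|\le k$, there is a real $\zeta\in L^2(\Omega)$ with
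$$\|\zeta\|_2\le e^{Ck},\qquad \sup_{x,j}\big|\mathbb E[\zeta\phi^\ell_j(x)]-T_\tau(x)_j\big|\le e^{-k}.$$

**Proof.** We induct on $\ell$. At level $0$, take $\zeta=1$. For $\ell\ge1$, write $h^\ell_j(x)=b^\ell+g$ and $V=\mathbb Eg^2\le C$, suppressing $x$ and $j$. The variable $g$ lies in the Gaussian space $\mathcal H'$ spanned by the ranges of the $\hat W_e$. This space is independent of $b^\ell$.

For $\gamma\in\mathcal H'$, we call the function $(x,j)\mapsto\mathbb E[\gamma g]$ a *linear feature* of weight $\|\gamma\|_2$.

*Step 1: correcting for the variance.* By Lemmas A.2 and A.3, $V(z)=\mathbb E(h^\ell_j(z,x)-b^\ell)^2$ is a tree series of norm at most $C$. Therefore $e^{kV(z)/2}z^{|\tau|}T_\tau$ has norm at most $e^{Ck}$. Lemma A.4 gives a tree polynomial $P$ of cost $N=C_1k$, with $C_1\ge1$, such that
$$|P-e^{kV/2}T_\tau|\le e^{-k}/3.$$

*Step 2: passing to products of linear features.* Each tree in $P$ is a product of $r\le N$ factors of the form $A_{\ell e}T_{\tau'}$. Fix one factor and put $d=1+|\tau'|$. For each integer $m\ge0$, the induction hypothesis with parameter $d+m$ supplies a variable $\zeta_m$ for $\tau'$. By orthogonality of the taps,
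$$\mathbb E[(\hat W_e\zeta_m)g]=\sum_iA_{\ell e}(j,i)\,\mathbb E[\zeta_m\phi_i^{\bar e}].$$
This linear feature is within $qe^{-m}$ of the factor. Taking successive differences writes the factor as $\sum_{m\ge0}\psi_m$. Here $\psi_m$ is a linear feature of weight at most $e^{C(d+m)}$, and $|\psi_m|\le e^{Cd-m}$.

Expand the product of the $r$ factors, and keep the terms with $m_1+\dots+m_r\le M$. The values of $d$ sum to at most $N$, so the discarded terms total at most
$$e^{CN}e^{-M/2}(1-e^{-1/2})^{-N}.$$
At most $2^{M+N}$ terms remain. In each of them, the product of the weights is at most $e^{C(N+M)}$.

Choose $M=C_2k$ with $C_2$ large, and sum over the trees of $P$. We obtain a finite sum
$$Q=\sum_\nu c_\nu\prod_{i=1}^{r_\nu}\mathbb E[\gamma_{\nu i}g]$$
with
$$r_\nu\le N,\qquad \sum_\nu|c_\nu|\prod_i\|\gamma_{\nu i}\|_2\le e^{Ck},\qquad |Q-P|\le e^{-k}/3.$$

*Step 3: realizing the products.* Wick products of jointly Gaussian variables satisfy (Janson, 1997)
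$$\mathbb E[{:}\gamma_1\cdots\gamma_r{:}\;e^{\mathrm i\omega g}]=(\mathrm i\omega)^re^{-\omega^2V/2}\prod_i\mathbb E[\gamma_ig],\qquad
\|{:}\gamma_1\cdots\gamma_r{:}\|_2\le\sqrt{r!}\prod_i\|\gamma_i\|_2.$$
Set $\omega=\sqrt k$ and $\xi=\sum_\nu c_\nu(\mathrm i\omega)^{-r_\nu}\,{:}\gamma_{\nu1}\cdots\gamma_{\nu r_\nu}{:}$. This frequency absorbs the factorial, because $\sqrt{r!}/\omega^r\le C_1^{N/2}$ for $r\le N$. Hence $\|\xi\|_2\le e^{Ck}$. Also $\mathbb E[\xi e^{\mathrm i\omega g}]=e^{-kV/2}Q$, which is within $2e^{-k}/3$ of $T_\tau$ because $V\ge0$.

*Step 4: obtaining the exponential from the activation.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-B,B]$ and supported in $[-B-1,B+1]$, with first two derivatives bounded by an absolute constant. Put
$$\varrho(b)=\chi(b)e^{-\mathrm i\omega b}/\hat\mu(\omega),\qquad \zeta_*=\varrho''(b^\ell)/\varphi(b^\ell).$$
By (A1), $\|\zeta_*\|_2\le e^{C(k+B^2)}$. For fixed $g$, integration by parts gives
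$$\mathbb E_{b^\ell}[\zeta_*\sigma(b^\ell+g)]=\int\varrho(y-g)\,\mu(dy)=e^{\mathrm i\omega g}+\mathrm{err}(g),$$
where $|\mathrm{err}(g)|\le e^{Ck}|\mu|(\{y:|y-g|>B\})$. Both $|\mu|$ and $g$ have Gaussian tails, so $\|\mathrm{err}(g)\|_2\le e^{Ck-cB^2}$.

Choose $B^2=C_3k$ so that $\|\xi\|_2\|\mathrm{err}(g)\|_2\le e^{-k}/3$. Since $b^\ell$ is independent of $(\xi,g)$, the variable $\zeta=\mathrm{Re}(\zeta_*\xi)$ has both required properties. ∎

### A.2 Proof for Theorem 3.1

We prove the theorem for every analytic network, which suffices by Lemma A.2. Let $k\ge1$. By Lemmas A.3 and A.4, the field $a(\phi^L_j)$ is within $e^{-k}$ of a tree polynomial $\sum c_\tau T_\tau$ of cost $N=Ck\ge k$.

Apply Lemma A.5 to each of its trees with parameter $2N$, obtaining variables $\zeta_\tau$. Put $\zeta=\sum c_\tau\zeta_\tau$, so that $\|\zeta\|_2\le e^{Ck}$. Summing over positions against $p$ gives
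$$|f(x)-\mathbb E[\zeta\Phi(x)]|\le q(e^{-k}+e^{-N})\le 2qe^{-k}.$$
Take $k=\log(2q/\varepsilon)$. ∎

### A.3 Proofs for Theorem 4.1 and Proposition 4.3

We first show that every analytic network satisfies, for $x\in[-1,1]^D$, $k\ge1$ and $\|v\|_1\le D$,
$$|\partial_vf(x)|\le Ce^{-k/2}+e^{Ck}\|\partial_v\Phi(x)\|_2,\qquad |\partial_vf(x)|+\|\partial_v\Phi(x)\|_2\le C. \tag{7}$$

*Bounded directions.* Suppose first that $\|v\|_\infty\le1$. The second bound in (7) follows from Lemma A.3 and Cauchy's estimate.

For the first bound, take $\zeta$ from Theorem 3.1 with $\varepsilon=e^{-k}$, and put $r(s)=f(x+sv)-\mathbb E[\zeta\Phi(x+sv)]$. Then $|r|\le e^{-k}$ on $[-1,1]$. By Lemma A.3, $r$ is holomorphic and bounded by $e^{C_0k}$ on a fixed neighborhood of that interval.

For $0<s\le1$, the Taylor polynomial of $r$ of degree $m-1$ is thus bounded on $[-s,s]$ by $e^{-k}+C_ms^me^{C_0k}$. Markov's inequality for polynomials gives
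$$|r'(0)|\le C_m\big(e^{-k}/s+s^{m-1}e^{C_0k}\big).$$
Take $s=e^{-k/2}$ and a fixed integer $m\ge2C_0+2$. Then $|r'(0)|\le Ce^{-k/2}$, which gives (7). So far we have used only (2).

*General directions.* We reduce to the previous case by changing the spatial matrices. Put
$$\pi^0_i=1+|v_i|,\qquad \pi^\ell_j=1+\sum_{e,i}|A_{\ell e}(j,i)|\pi^{\bar e}_i,\qquad A'_{\ell e}(j,i)=A_{\ell e}(j,i)\frac{\pi_i^{\bar e}}{\pi^\ell_j}.$$
The rows of $A'_{\ell e}$ have $\ell_1$ norm at most one. By (3) and $\|v\|_1\le D$, the average of $\pi^\ell$ over $J_\ell$ is at most $C$.

Take two copies of every position set, with spatial matrices and pooling vector
$$\begin{pmatrix}A_{\ell e}&0\\A_{\ell e}-A'_{\ell e}&A'_{\ell e}\end{pmatrix},\qquad \big(0,(p_j\pi^L_j)_j\big).$$
This architecture satisfies (2) with $q$ replaced by a constant. At the input $(x,x)$, both copies carry the original fields.

Now differentiate in the direction $(0,(v_i/\pi^0_i)_i)$, which has maximum norm at most one. The first copy has derivative zero. By induction on $\ell$, the second copy has derivatives $\partial_vh^\ell_j/\pi^\ell_j$ and $\partial_v\phi^\ell_j/\pi^\ell_j$. The new output therefore has derivative exactly $\partial_vf(x)$, and the new feature map has derivative exactly $\partial_v\Phi(x)$. The bounded case, applied to the doubled architecture, proves (7).

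*The matrix inequality.* Taking $v$ to be $D$ times a coordinate vector in (7) bounds each diagonal entry of $G(x)$ and $G_f(x)$ by $C/D$. This gives the trace bounds.

For a unit vector $u$, take $v=\sqrt D\,u$, so that $\|v\|_1\le D$. Square (7), and average over probes and training randomness:
$$u^\top G_{f,\mathcal P}u\le Ce^{-k}+e^{Ck}\,u^\top G_{\mathcal P}u\qquad(k\ge1).$$
Optimizing over $k$ gives $u^\top G_{f,\mathcal P}u\le C(u^\top G_{\mathcal P}u)^{2\alpha}$ for some $\alpha\in(0,\frac12)$.

Let $P_m$ be the spectral projector of $G_{\mathcal P}$ for the interval $(2^{-m-1},2^{-m}]$. Only integers $m\ge-C$ occur. We have $\|G_{f,\mathcal P}^{1/2}P_m\|\le C2^{-\alpha m}$, and $G_{f,\mathcal P}$ vanishes on $\ker G_{\mathcal P}$. By Cauchy–Schwarz,
$$u^\top G_{f,\mathcal P}u\le C\Big(\sum_m2^{-\alpha m}\|P_mu\|\Big)^2\le C\sum_m2^{-\alpha m}\|P_mu\|^2\le C\,u^\top (G_{\mathcal P})^\alpha u.$$
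This proves Theorem 4.1. ∎

*Proposition 4.3.* Put $v=\sqrt D\,u$. Train only the readout, with the squared loss, on the examples $(x+sv,1)$ and $(x,-1)$. Since $f_0=0$,
$$f_1(\cdot)=\tfrac12\,\mathbb E\big[(\Phi(x+sv)-\Phi(x))\,\Phi(\cdot)\big].$$
Lemma A.3 gives $\|\Phi(x+sv)-\Phi(x)-s\partial_v\Phi(x)\|_2\le Cs^2$ for $0\le s\le1$. Hence $2\partial_vf_1(x)\ge s\lambda-Cs^2\sqrt\lambda$. Taking $s=c\sqrt\lambda$ gives $\partial_vf_1(x)\ge c\lambda^{3/2}$. ∎

### A.4 Proof for Theorem 4.4

Call a field *approximable* if, for every $\varepsilon'>0$, it is within $\varepsilon'$ of a tree polynomial whose cost is bounded in terms of $L,q,\sigma,R,\varepsilon'$.

*The fields are approximable.* Give $\mathbb R^n$ the norm $\|\cdot\|_2/\sqrt n$, and induct on $\ell$. If the earlier layers are approximable, then $h^\ell_j$ is close to $b^\ell+\sum_{i\le d}T_{\tau_i}(x)_jc_i$, where $d$, $|\tau_i|$ and $\|c_i\|$ are bounded.

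On a bounded cube of $\mathbb R^d$, the map $y\mapsto\sigma(b^\ell+\sum y_ic_i)$ has bounded supremum and bounded Lipschitz constant. Its vector-valued Bernstein polynomials therefore converge at a rate, and with coefficient bounds, that do not depend on $n$. Substituting $y_i=T_{\tau_i}(x)_j$ shows that $\phi^\ell$ is approximable. The same argument in $L^2(\Omega)$ applies to the initial fields, and hence to their variances $V$.

*The trees are reproduced.* Repeat the proof of Lemma A.5 with $\omega=1$, without tracking rates.

- In Step 1, $e^{V/2}T_\tau$ is approximable because $V$ is bounded and approximable.
- In Step 2, there are boundedly many factors. Replace each by a single sufficiently accurate linear feature.
- Steps 3 and 4 use only (A1), with $B$ sufficiently large.

As in App. A.2, for every $\varepsilon'>0$ we obtain $\zeta$ with $|f-\mathbb E[\zeta\Phi]|\le\varepsilon'$ and $\|\zeta\|_2\le M'=M'(L,q,\sigma,R,\varepsilon')$.

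Let $\lambda$ be the integral on the right side of the theorem, and put $F(s)=f(x+sv)-f(x)$. The curve $s\mapsto\Phi(x+sv)$ is Lipschitz in a Hilbert space, so it is the integral of its derivative. Thus $|F|\le2\varepsilon'+M'\sqrt\lambda$ on $[0,1]$.

*Passing to the derivative.* Bourdaud & Meyer (1991) prove that $\big\||h|\big\|_{H^s}\le C_s\|h\|_{H^s}$ for real functions on $\mathbb R$ and $0<s<3/2$. By extension, the same holds on $[0,1]$. Write $H=H^{5/4}(0,1)$. Since $\sigma(y)$ is an affine function plus $\frac12\int|y-y'|\mu(dy')$, we get $\|\sigma(h)\|_H\le C(1+\|h\|_H)$.

Along the segment, measure a vector of channels by the root mean square of their $H$ norms. Because $H$ is a Hilbert space, a tap increases this quantity by a factor of at most $R$. Induction through (1) gives $\|F\|_H\le C$. Interpolation between $L^2$ and $H$ now yields
$$\int_0^1|F'|^2\le C\|F\|_{L^2}^{2/5}\|F\|_H^{8/5}\le C(2\varepsilon'+M'\sqrt\lambda)^{2/5}.$$
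Choose $\varepsilon'$ small and apply Young's inequality. ∎

### A.5 Proof for Theorem 4.5

The limiting network has the form $f(x)=\frac1D\sum_jF(x_j)$, with $F(\xi)=\mathbb E[a\,\sigma(w\xi+b)]$. In this proof, $\mathcal E$ denotes a quantity of size $O(k^Ce^{-k/2})$, with absolute constants. Put
$$\psi(\xi)=e^{-k\xi^2/2+\mathrm ik\xi},\qquad \Lambda(F)=\int_{-1}^1\psi'F',\qquad\tilde\Lambda(F)=\int_{-1}^1\psi''F.$$
For a single neuron $F_{w,b}(\xi)=\sigma(w\xi+b)$, let $I(w,b)=\int_{\mathbb R}\psi F_{w,b}''$. Then $|I|\le C|w|$. Extending the integrals to $\mathbb R$ and integrating by parts gives
$$\Lambda(F_{w,b})=-I+(1+|w|+|b|)\mathcal E,\qquad\tilde\Lambda(F_{w,b})=I+(1+|w|+|b|)\mathcal E. \tag{8}$$
Since $\sigma''=\varphi-\varphi''$, the integral $I$ is Gaussian. With $S=k+w^2$,
$$I=\frac{w^2}{\sqrt S}\Big(1+\frac kS-\frac{k^2(b+\mathrm iw)^2}{S^2}\Big)\exp\Big(-\frac{kb^2+2\mathrm ikwb+k^2}{2S}\Big). \tag{9}$$

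*Initialization.* When $w^2\le k$, the squared modulus of the exponential in (9) is at most $e^{-k/2}$. When $w^2>k$, use $|I|\le C|w|$ and the Gaussian tail. By (8),
$$\mathbb E|\Lambda(F_{w,b})|^2=\mathcal E. \tag{10}$$

*First step.* As in Ba et al. (2022), we take a large step on the filter and then train the readout. Use the squared loss on the constant image $\mathbf 1$ with label $1$. The filter becomes
$$w_1=w+\eta\,a\,\sigma'(w+b).$$
Given $w,b\in[0,1]$, this is Gaussian with mean in $[0,1]$ and standard deviation in $[\eta/2,2\eta]$. Since $\eta\le k$, the event
$$b\in[0,1],\qquad \sqrt{k\eta}\le w_1\le2\sqrt{k\eta}$$
has probability at least $ce^{-8k/\eta}$.

Evaluate (9) at $(w_1,b)$ on this event. The bracket has real part at least one, $w_1^4/S\ge k\eta/2$, and $(kb^2+k^2)/S\le1+k/\eta$. Therefore
$$\mathbb E|I(w_1,b)|^2\ge c\,k\eta\,e^{-9k/\eta}. \tag{11}$$

Let $K_1(\xi,\xi_0)=\mathbb E[\sigma(w_1\xi+b)\sigma(w_1\xi_0+b)]$. By (8) and $\mathbb Ew_1^2\le Ck^2$,
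$$\int_{-1}^1\overline{\psi''(\xi_0)}\,\Lambda(K_1(\cdot,\xi_0))\,d\xi_0
=\mathbb E\Big[\Lambda(F_{w_1,b})\overline{\tilde\Lambda(F_{w_1,b})}\Big]=-\mathbb E|I(w_1,b)|^2+\mathcal E.$$
For $\eta\ge20$ and large $k$, the bound (11) dominates the error. Since $|\psi''|\le Ck^2$ on $[-1,1]$, some $\xi_0\in[-1,1]$ satisfies
$$|\Lambda(K_1(\cdot,\xi_0))|\ge c(\eta/k)e^{-9k/\eta}.$$

*Second step.* Update only the readout, with step size $\eta$, on the constant image $\xi_0\mathbf 1$. The functions produced by the labels $1$ and $-1$ differ by $2\eta K_1(\cdot,\xi_0)$. One of them, which we call $F_2$, therefore satisfies $|\Lambda(F_2)|\ge c(\eta^2/k)e^{-9k/\eta}$.

The real and imaginary parts of $\psi'/(2k)$ are bounded by one on $[-1,1]$. For one of them, which we call $\theta$,
$$\Big|\frac12\int_{-1}^1\theta F_2'\Big|\ge c(\eta/k)^2e^{-9k/\eta}\ge c\,e^{-10k/\eta}.$$

Finally, set $x_j=-1+2j/D$ and $u_j=\theta(x_j)/\sqrt D$. The training images are constant, so $F_2$ does not depend on $D$. As $D\to\infty$, Riemann sums give
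$$u^\top G_2(x)u\to\Big(\frac12\int_{-1}^1\theta F_2'\Big)^2,\qquad u^\top G(x)u\to\mathbb E\Big(\frac12\int_{-1}^1\theta F_{w,b}'\Big)^2.$$
By (10), the second limit is less than $e^{-k/3}$ for large $k$. Any sufficiently large $D$ completes the proof. ∎

### A.6 Limitations

We prove the data-independent statement of the GIH, namely invariance outside the top eigenspace of $G$. We make no claim about the finer version in Movahedi et al. that involves the data covariance.

The constants are independent of the dimension, but they are too weak to predict numerical values for practical networks. The matrix $G$ is always the wide limit, and in (S) the width tends to infinity first. Inputs must be bounded, so Gaussian probes must be clipped. Each layer must have a random bias.

The class (1) excludes normalization, max pooling, post-activation identity shortcuts, attention, and dense layers over an unbounded number of positions.

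Some restriction on the architecture is necessary. Consider attention pooling with maximal update scaling:
$$f(x)=\nu\,\frac{\sum_jx_je^{\kappa x_j}}{\sum_je^{\kappa x_j}},\qquad \nu=\frac{a^\top w_V}n,\qquad\kappa=\frac{w_Q^\top w_K}n.$$
At initialization $\kappa\to0$, so $G(x)$ vanishes on $\mathbf 1^\perp$. Train on one nonconstant image with nonzero mean and label $1$. A first small step makes $\nu\ne0$, and a second makes $\kappa\ne0$.

At a probe $x\in\{\pm1\}^D$ orthogonal to $\mathbf 1$, we then have $f(sx)=\nu s\tanh(\kappa s)$, whose derivative at $s=1$ is nonzero. For this layer, training activates a direction in the kernel of $G$.
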